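\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Regret Bounds for Optimistic Caching with Batched Requests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We revisit two online caching policies, OBC and PCOC, that process requests in batches and use a forecast of the next batch. Faticanti and Neglia bounded their regret in terms of the forecast errors. The existing proofs start from a general inequality for optimistic Follow-The-Regularized-Leader and then estimate a sum of time-varying dual norms. We give a direct induction whose step consists of expanding a quadratic function and applying the Cauchy--Schwarz inequality. It needs no auxiliary cache states, dual norms or summation lemma, and it invokes no result from online learning. It proves both regret theorems for the same policies and parameters, with leading coefficient $3/2$ in place of $2$.
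\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
A cache must decide what to store before it knows what will be requested. When no statistical model of the demand can be trusted, a policy can be judged by its \textit{regret}, i.e., its excess cost over the best fixed cache content~\cite{paschos}. \textit{Optimistic} policies also receive predictions, and aim at a regret that shrinks with the prediction errors~\cite{mhaisen}.

Faticanti and Neglia~\cite{fn} studied two such policies for a cache that is updated once per batch of requests: Optimistic Bipartite Caching (OBC) and Per-Coordinate Optimistic Caching (PCOC). Both are instances of Follow-The-Regularized-Leader (FTRL). Their main results~\cite[Theorems~5.1 and~5.2]{fn} bound the regret of OBC by the Euclidean length of the whole sequence of errors, and that of PCOC by a sum of such lengths, one per file. Most of the work in their proofs is done by a theorem of Mohri and Yang~\cite{mohri} and a lemma of Auer et al.~\cite{auer}.

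Neither result is needed. If $E_t$ is the length of the error sequence after $t$ batches and $\be_t$ is the latest error, then $E_t$ is the length of the vector $(E_{t-1},\be_t)$. The Cauchy--Schwarz inequality therefore bounds the contributions of the past and of the latest batch \emph{together}. The contributions of this paper are:\\
{\it 1)} a self-contained proof of the OBC bound by a single induction built on this observation;\\
{\it 2)} a proof of the PCOC bound by the same step, applied to each file;\\
{\it 3)} an account of which parts of the shortest earlier analyses become unnecessary.

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:model} and~\ref{sec:optimistic} define the problem and the two policies. The proofs and the comparison are in Section~\ref{sec:performance}, and Section~\ref{sec:conclusions} contains closing remarks.

\section{Related Work}\label{sec:related}
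Paschos et al.~\cite{paschos} formulated caching as online convex optimization, and Si Salem et al.~\cite{salem} considered batches of requests. OBC is due to Mhaisen et al.~\cite{mhaisen}, who analysed it for single requests. PCOC~\cite{fn} adapts a per-coordinate algorithm from~\cite{mohri}. Both policies combine the adaptive proximal regularizers of McMahan and Streeter~\cite{streeter} with predictions in the sense of Rakhlin and Sridharan~\cite{rakhlin}. A survey of networking applications is given in~\cite{tutorial}.

Mohri and Yang~\cite[Theorem~1]{mohri} analyse optimistic FTRL through a second sequence of states, computed with the true gradient in place of the predicted one. They bound the distance between the two sequences by convex duality. Joulani et al.~\cite{joulani} obtain better constants by comparing consecutive states and treating the prediction as part of the regularizer; see also Orabona's monograph~\cite{orabona}. Compact forms of the general regret inequality appear in~\cite[Lemma~27]{dann} and~\cite[Lemma~C.1]{li}. These analyses give the shortest earlier route to the caching bounds that we know, and we compare with it in Section~\ref{sec:comparison}. It yields the same constants as our proof, so we do not claim the constants as new.

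Two ingredients of our argument are borrowed. We track the regret minus the regularization, which is the quantity bounded in McMahan's Strong FTRL Lemma~\cite{mcmahan}. We apply the induction hypothesis at the current state, as in the be-the-leader argument~\cite{kalai} and in~\cite{mohri}. Also related is the work of Foster et al.~\cite[Section~7.2]{foster}, who carry the root of a sum of squares through a one-step inequality, using a Burkholder function and algorithms derived from it. What we add is the Cauchy--Schwarz step that closes the induction for OBC and PCOC, which we have not seen in earlier analyses of FTRL.

\section{System Description and Problem Formulation}\label{sec:model}
\subsection{System Model}
The model is that of~\cite{fn}. We write $\norm{\cdot}$ for the Euclidean norm and $a_{1:t}$ for $\sum_{s=1}^t a_s$. Empty sums are zero.

{\noindent\bf Cache State}. A cache of capacity $k$ holds fractions of $N$ files of equal size. Its state lies in the compact convex set
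\[
\X=\Big\{\bx\in[0,1]^N:\ \sum_{i=1}^N x_i=k\Big\}.
\]
For $\bx,\by\in\X$, the number $(x_i-y_i)^2\le|x_i-y_i|$ is at most $x_i+y_i$ and at most $(1-x_i)+(1-y_i)$. Summing over $i$ gives the diameter estimate of~\cite{paschos},
\begin{equation}\label{eq:diam}
\norm{\bx-\by}^2\le\Delta^2\triangleq 2\min\{k,N-k\}.
\end{equation}

{\noindent\bf Cost Function}. In slot $t$ the cache chooses $\bx_t\in\X$ and then serves a batch containing $q_{t,i}$ requests for file $i$. A miss on file $i$ costs $w_i\ge0$, and the cache pays $f_t(\bx_t)$, where
\[
f_t(\bx)=\sum_{i=1}^N w_i q_{t,i}(1-x_i).
\]
This function is affine, and its gradient $\bg_t$ has entries $-w_iq_{t,i}$.

{\noindent\bf Predictions}. Before choosing $\bx_t$, the cache receives estimates $\tilde q_{t,i}$, which define a predicted gradient $\tilde\bg_t$ with entries $-w_i\tilde q_{t,i}$. The error in slot $t$ and the accumulated errors are
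\begin{equation}\label{eq:errors}
\be_t=\bg_t-\tilde\bg_t,\qquad
E_t=\sqrt{\sum_{s=1}^t\norm{\be_s}^2},\qquad
E_{t,i}=\sqrt{\sum_{s=1}^t e_{s,i}^2}.
\end{equation}
The theorems hold for arbitrary requests and predictions. Only the corollaries use the following condition, whose part on predictions is implicit in~\cite{fn}.

{\it Assumption 1}. Each batch, true or predicted, has at most $R$ requests in total and between $0$ and $h$ requests for each file.

\subsection{Online Caching Problem}
Let $\bx^\star$ minimize $f_{1:T}$ over $\X$. The regret after $T$ slots is
\[
R_T=\sum_{t=1}^T\big(f_t(\bx_t)-f_t(\bx^\star)\big)=\sum_{t=1}^T\bg_t^\top(\bx_t-\bx^\star).
\]
We bound it for every sequence of requests and predictions, so both may be chosen by an adversary. If $k=N$, there is only one state and the regret is zero. From now on $1\le k<N$, so that $\Delta>0$.

\section{Optimistic Caching}\label{sec:optimistic}
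For $t\ge1$, both policies select
\begin{equation}\label{eq:update}
\bx_t\in\arg\min_{\bx\in\X}F_t(\bx),\qquad
F_t(\bx)\triangleq r_{1:t-1}(\bx)+(\bg_{1:t-1}+\tilde\bg_t)^\top\bx,
\end{equation}
with ties broken arbitrarily. The regularizers $r_t$ are given below and depend on a parameter $\sigma>0$.

For $t=1$, rule~\eqref{eq:update} covers both initializations found in~\cite{fn}. If no prediction is received for the first slot, then $\tilde\bg_1=\mathbf 0$, as in~\cite{mohri}, and $\bx_1$ is arbitrary. If one is received, then $\bx_1$ is a best state for it.\footnote{Some link between $\bx_1$ and $\tilde\bg_1$ is necessary. Otherwise, with $T=1$ and $\tilde\bg_1=\bg_1$, a poor initial state would have positive regret and zero prediction error.}

\subsection{Optimistic Bipartite Caching (OBC)}
OBC gives all files the same weight:
\begin{equation}\label{eq:regOBC}
r_t(\bx)=\frac{\sigma}{2}\,(E_t-E_{t-1})\,\norm{\bx-\bx_t}^2 .
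\end{equation}
The weights are nonnegative and telescope, so $r_{1:t}$ has Hessian $\sigma E_tI$. The value used in~\cite{fn} is $\sigma=2/\Delta$.

\subsection{Per-Coordinate Optimistic Caching (PCOC)}
PCOC weights each file by its own errors:\footnote{The displayed definition in~\cite{fn} contains a further sum over past slots. We read it as a description of $r_{1:t}$, with each slot carrying its own weight. This is the function used in the proof there and in the algorithm of~\cite{mohri} that PCOC adapts.}
\begin{equation}\label{eq:regPCOC}
r_t(\bx)=\frac{\sigma}{2}\sum_{i=1}^N(E_{t,i}-E_{t-1,i})\,(x_i-x_{t,i})^2 .
\end{equation}
Now the Hessian of $r_{1:t}$ is diagonal with entries $\sigma E_{t,i}$. The value used in~\cite{fn} is $\sigma=2$.

\section{Performance Analysis}\label{sec:performance}
\subsection{Regret bound of OBC}
The following statement contains~\cite[Theorem~5.1]{fn}, which is~\eqref{eq:OBC} with $2$ in place of $3/2$.

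\begin{theorem}\label{thm:OBC}
For every $\sigma>0$, OBC satisfies $R_T\le\big(\frac1\sigma+\frac{\sigma\Delta^2}{2}\big)E_T$. In particular, for $\sigma=2/\Delta$,
\begin{equation}\label{eq:OBC}
R_T\le\frac32\sqrt{2\min\{k,N-k\}\sum_{t=1}^T\norm{\bg_t-\tilde\bg_t}^2}.
\end{equation}
\end{theorem}

\begin{proof}
Consider the regret against $\bx$ minus the regularization at $\bx$,
\begin{equation}\label{eq:P}
P_t(\bx)=\sum_{s=1}^t\bg_s^\top(\bx_s-\bx)-r_{1:t}(\bx).
\end{equation}
We show by induction that $\sigma P_t\le E_t$ on $\X$. For $t=0$ both sides are zero.

Let $t\ge1$, $\bx\in\X$ and $\bv=\sigma(\bx_t-\bx)$. Since $r_t$ and its gradient vanish at $\bx_t$, and $\bx_t$ minimizes $F_t$ on the segment from $\bx_t$ to $\bx$,
\begin{equation}\label{eq:facts}
P_t(\bx_t)=P_{t-1}(\bx_t),\quad
-\nabla P_t(\bx_t)=\be_t+\nabla F_t(\bx_t),\quad
\nabla F_t(\bx_t)^\top\bv\le0 .
\end{equation}
The function $P_t$ is quadratic with Hessian $-\sigma E_tI$. Expanding it around $\bx_t$ gives
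\begin{align*}
\sigma P_t(\bx)
&=\sigma P_t(\bx_t)-\nabla P_t(\bx_t)^\top\bv-\tfrac12E_t\norm{\bv}^2\\
&\stackrel{\text{\tiny (a)}}{\le}E_{t-1}+\be_t^\top\bv-\tfrac12E_t\norm{\bv}^2\\
&\stackrel{\text{\tiny (b)}}{\le}E_t\sqrt{1+\norm{\bv}^2}-\tfrac12E_t\norm{\bv}^2
\stackrel{\text{\tiny (c)}}{\le}E_t .
\end{align*}
Here (a) uses~\eqref{eq:facts} and the induction hypothesis at $\bx_t$. Step (b) is the Cauchy--Schwarz inequality for the vectors $(E_{t-1},\be_t)$ and $(1,\bv)$, the first of which has length $E_t$. Step (c) is $\sqrt{1+z}\le1+z/2$. This completes the induction.

Finally, $R_T=P_T(\bx^\star)+r_{1:T}(\bx^\star)$. The first term is at most $E_T/\sigma$, and the second is at most $\sigma\Delta^2E_T/2$ by~\eqref{eq:diam} and~\eqref{eq:regOBC}.
\end{proof}

The bound is smallest at $\sigma=\sqrt2/\Delta$, where it reads $R_T\le\sqrt2\,\Delta E_T$. For bounded batches it is sublinear in $T$, whatever the quality of the predictions.

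\begin{corollary}\label{cor:OBC}
Under Assumption 1, OBC with $\sigma=\sqrt2/\Delta$ satisfies
\[
R_T\le2\norm{w}_\infty\sqrt{2\min\{k,N-k\}\,TRh}.
\]
With $\sigma=2/\Delta$, the same holds with leading coefficient $3/\sqrt2$.
\end{corollary}
Indeed, $\norm{\be_t}^2\le\norm{w}_\infty^2\,h\sum_i(q_{t,i}+\tilde q_{t,i})\le2\norm{w}_\infty^2Rh$.\footnote{The corresponding corollary in~\cite{fn} uses this estimate without the factor $2$. The factor is needed: with $R=h=1$ and unit costs, predicting the wrong file gives $\norm{\be_t}^2=2$. The choice $\sigma=\sqrt2/\Delta$ recovers the bound stated there.}

\subsection{Regret bound of PCOC}
The next statement contains~\cite[Theorem~5.2]{fn}, which is~\eqref{eq:PCOC} with $2$ in place of $3/2$.

\begin{theorem}\label{thm:PCOC}
For every $\sigma>0$, PCOC satisfies $R_T\le\big(\frac1\sigma+\frac\sigma2\big)\sum_iE_{T,i}$. In particular, for $\sigma=2$,
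\begin{equation}\label{eq:PCOC}
R_T\le\frac32\sum_{i=1}^N\sqrt{\sum_{t=1}^T(g_{t,i}-\tilde g_{t,i})^2}.
\end{equation}
\end{theorem}

\begin{proof}
Define $P_t$ by~\eqref{eq:P} with the regularizers~\eqref{eq:regPCOC}. We show that $\sigma P_t\le\sum_iE_{t,i}$ on $\X$, which is clear for $t=0$. For $t\ge1$, $\bx\in\X$ and $\bv=\sigma(\bx_t-\bx)$, the relations~\eqref{eq:facts} hold for the same reasons as before. The Hessian of $P_t$ is diagonal with entries $-\sigma E_{t,i}$, so the expansion around $\bx_t$ and the induction hypothesis give
\[
\sigma P_t(\bx)\le\sum_{i=1}^N\Big(E_{t-1,i}+e_{t,i}v_i-\tfrac12E_{t,i}v_i^2\Big)\le\sum_{i=1}^NE_{t,i}.
\]
The last inequality is steps (b) and (c) for the vectors $(E_{t-1,i},e_{t,i})$ and $(1,v_i)$. This completes the induction. Since $(x_i^\star-x_{t,i})^2\le1$, we also have $r_{1:T}(\bx^\star)\le\frac\sigma2\sum_iE_{T,i}$, and the claim follows from $R_T=P_T(\bx^\star)+r_{1:T}(\bx^\star)$.
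\end{proof}

\begin{corollary}
Under Assumption 1, PCOC with $\sigma=2$ satisfies
\[
R_T\le\tfrac32Nh\norm{w}_\infty\sqrt T.
\]
\end{corollary}
This holds because $|e_{t,i}|\le h\norm{w}_\infty$ for all $t$ and $i$.

\subsection{Comparison with earlier proofs}\label{sec:comparison}
When specialized to OBC, the sharper analyses of Section~\ref{sec:related} follow the chain
\begin{align*}
R_T-r_{1:T}(\bx^\star)
&\stackrel{\text{\tiny (i)}}{\le}\sum_{t=1}^T\Big(\be_t^\top(\bx_t-\by_t)-\frac{\sigma E_t}{2}\norm{\bx_t-\by_t}^2\Big)\\
&\stackrel{\text{\tiny (ii)}}{\le}\sum_{t=1}^T\frac{\norm{\be_t}^2}{2\sigma E_t}
\stackrel{\text{\tiny (iii)}}{\le}\frac{E_T}{\sigma}.
\end{align*}
Step (i) is the general optimistic FTRL inequality, obtained from a telescoping decomposition and first-order optimality. The point $\by_t$ is either an auxiliary minimizer, as in~\cite{dann}, or the next state, as in~\cite{joulani,orabona}, in which case the predictions have to be telescoped as well. Step (ii) is the Fenchel--Young inequality for a norm that depends on $t$. Step (iii) is the summation lemma~\cite[Lemma~3.5]{auer}, namely $\sum_t a_t/\sqrt{a_{1:t}}\le2\sqrt{a_{1:T}}$ for $a_t\ge0$ (with $0/0=0$), whose proof is a second induction or telescoping sum. The proofs in~\cite{fn,mhaisen} take the outcome of (i) and (ii) from~\cite{mohri}, where it has an extra factor $2$, and then apply (iii).

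Our proof keeps first-order optimality and one induction over time. It is simpler in three respects.

{\noindent\bf One state per step}. The induction step involves only $\bx_t$ and an arbitrary point of $\X$. There is no sequence $\by_t$ and no decomposition of the regret, and the prediction $\tilde\bg_t$ is used only in step $t$.

{\noindent\bf No sum to estimate}. The sum between (ii) and (iii) is never formed. The past enters only through the number $E_{t-1}$, and Cauchy--Schwarz merges it with $\be_t$. Steps (b) and (c) thus replace both (ii) and (iii). They lose nothing by doing so: for $E_t>0$ and $\bv=\be_t/E_t$ they give $\norm{\be_t}^2/(2E_t)\le E_t-E_{t-1}$, from which the summation lemma itself follows.

{\noindent\bf No degenerate case}. As long as the predictions have been exact, $E_t=0$ and the dual norm in (ii) is undefined. For PCOC this happens whenever a single file has been predicted exactly so far. Such slots call for a convention or a separate argument. Our proofs never divide by $E_t$ or $E_{t,i}$, and they do not need the minimizer in~\eqref{eq:update} to be unique.

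\section{Conclusions}\label{sec:conclusions}
The regret bounds of OBC and PCOC come from one invariant: the regret minus the regularization never exceeds the accumulated prediction error divided by $\sigma$. A quadratic expansion and the Cauchy--Schwarz inequality show that each batch preserves it. The induction works on any compact convex set, and the capacity constraint enters only through the diameter. The same proof therefore applies to the bipartite networks of~\cite{mhaisen}, with $\Delta$ replaced by the diameter of their decision set.

\end{document}
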